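# On Krylov solvability under trace-class perturbations of normal operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded, boundedly invertible normal operators $A$ on a separable Hilbert space such that $(A+F)f=g$ is Krylov-solvable for every datum $g$ and every trace-class $F$ leaving the operator invertible. The criterion involves the length of certain sets of cone points in the spectrum. If the spectrum lies on a rectifiable Jordan curve around the origin, as for unitary operators, Krylov solvability for all data is always inherited by $A+F$. For a diagonal operator whose spectrum is a von Koch snowflake around the origin, it holds but can be destroyed by an arbitrarily small rank-one perturbation.

## 1. Introduction and outlook

A Krylov method for the inverse linear problem $Af=g$ searches for $f$ in the subspace
$$\mathcal K(A,g)=\operatorname{span}\{g,Ag,A^2g,\dots\}.$$
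In infinite dimensions the search may fail even for a well-posed problem. Caruso, Michelangeli and Novati [8] call the problem *Krylov-solvable* when it has a solution in $\overline{\mathcal K(A,g)}$. For invertible $A$ they show that this is equivalent to the triviality of the *Krylov intersection* $\overline{\mathcal K(A,g)}\cap A\,\mathcal K(A,g)^\perp$. We call an invertible *operator* Krylov-solvable if this happens for every $g$.

The operators of *class $\mathscr K$*, whose spectrum neither contains nor encloses the origin, are Krylov-solvable [8, Sect. 3.5]. This class is stable under small perturbations [7]; see also [5, 6] for later developments. But many Krylov-solvable operators lie outside it, for instance a diagonal unitary whose eigenvalues are dense in the circle. We ask when the Krylov solvability of such an operator survives trace-class perturbations, which need not preserve normality.

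Without perturbation, the question is whether $A^{-1}$ preserves all the closed invariant subspaces of $A$ [9]. It was settled for unitary operators by Wermer [22], and for normal operators it is decided by Sarason's theory of weak-star polynomial approximation [16]. When $A$ and $A+F$ are both unitary, Wermer's criterion can be combined with the invariance of the absolutely continuous spectrum [2]. Related questions for contractions close to unitaries have been studied through functional models [23]. We know of no previous stability criterion for general normal operators.

In the present work we give a necessary and sufficient condition, valid for every invertible normal $A$ (Sect. 2). Whenever the spectrum bounds a simply connected domain containing the origin, the boundary must have a *window*. This is a set of positive length and zero spectral measure that can be reached from inside by triangles free of spectrum. For the Schatten classes with $p>1$, by contrast, the only stable invertible normal operators are those of class $\mathscr K$.

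Sufficiency (Sect. 3) rests on a unique continuation principle for perturbation determinants. On the circle this is a form of pseudocontinuation [15]. For general spectra we use Tolsa's theorem on analytic capacity, taking up an idea used by Brennan [3] and by Aleman, Richter and Sundberg [1] in connection with Thomson's theorem [19]. Necessity (Sect. 4) uses the dominating sequences of Brown, Shields and Zeller [4], and the covering argument behind the Makarov–Pommerenke results on length distortion [14, Ch. 6].

Last, in Sect. 5, we treat spectra on Jordan curves around the origin. On rectifiable curves Krylov solvability is always stable. For diagonal operators on a snowflake it can be lost at rank one. The classical theorems that we use are stated in the Appendix.

**General notation.** $\mathcal H$ is a separable complex Hilbert space, with scalar product anti-linear in the first entry. Operators are bounded, and "invertible" means boundedly invertible. The Schatten classes are $(\mathfrak S_p,\|\cdot\|_p)$, and $|u\rangle\langle v|$ is the map $x\mapsto\langle v,x\rangle u$. For normal $A$ we write $E_A$ for the spectral measure and $\mu_x=\langle x,E_A(\cdot)x\rangle$. *Length* means one-dimensional Hausdorff measure $\Lambda$. The open unit disc is $\mathbb D$, and $m$ is normalised Lebesgue measure on $\mathbb T=\partial\mathbb D$. The closed disc with centre $z$ and radius $r$ is $\Delta(z,r)$.

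## 2. Enclosures and windows

### 2.1. Definitions and generalities

For a bounded open set $O\subset\mathbb C$, let $\operatorname{cone}(O)$ be the set of points of $\partial O$ that are vertices of open triangles contained in $O$.

Let $A$ be normal and invertible. An *enclosure* for $A$ is a bounded, simply connected domain $\Omega$ with $0\in\Omega$ and $\partial\Omega\subset\sigma(A)$. A *window* of $\Omega$ is a Borel set $W$ such that
$$W\subset\partial\Omega\cap\operatorname{cone}(\Omega\setminus\sigma(A)),\qquad \Lambda(W)>0,\qquad E_A(W)=0 .$$

The definition of class $\mathscr K$ in [8] amounts to requiring that $0$ lie in the unbounded component $U_\infty$ of the resolvent set. This holds exactly when there is no enclosure. Indeed, the boundary of an enclosure separates $0$ from $\infty$. Conversely, if $0\notin U_\infty$, the component of $\mathbb C\setminus\overline{U_\infty}$ containing $0$ is an enclosure.

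**Example 2.1.**

(i) For the bilateral shift, the only enclosure is $\mathbb D$, and it has no window.

(ii) For a diagonal unitary with spectrum $\mathbb T$, the only enclosure is again $\mathbb D$. The circle with the eigenvalues removed is a window.

(iii) The cone points of the interior of the von Koch snowflake have zero length [11, Sect. VI.4]. Such an enclosure has no window, whatever the spectral measure.

We shall need the usual sawtooth construction.

**Lemma 2.2.** *The set $\operatorname{cone}(O)$ is $\sigma$-compact. If $W\subset\operatorname{cone}(O)$ is a Borel set of positive length, there are a rectifiable Jordan domain $G\subset O$ and a compact set $W_0\subset W\cap\partial G$ of positive length that lies on a Lipschitz graph.*

*Proof.* Fix $L\in\mathbb N$, a rational $h>0$, and coordinates rotated by a rational angle. Put $T=\{x+iy:L|x|<y<h\}$. The sets $\{\zeta\in\partial O:\zeta+T\subset O\}$ are compact, and their countable union is $\operatorname{cone}(O)$. Hence one of them has a compact subset $X$, of diameter less than $h/(10L)$, with $\Lambda(W\cap X)>0$.

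Place the origin of the coordinates in $X$. Since $\zeta'\notin\zeta+T$ for $\zeta,\zeta'\in X$, the set $X$ lies on the graph of the $L$-Lipschitz function
$$\psi(x)=\min_{\zeta\in X}\big(\operatorname{Im}\zeta+L|x-\operatorname{Re}\zeta|\big).$$
The domain $G=\{x+iy:|x|<h/(10L),\ \psi(x)<y<h/2\}$ is contained in $X+T\subset O$, and $X\subset\partial G$. Choose $W_0$ by inner regularity. ∎

Failure of Krylov solvability will be detected as follows.

**Lemma 2.3.** *An invertible operator $B$ is not Krylov-solvable in either of these cases:*

(i) *there are $y,g\in\mathcal H$ with $\langle y,q(B)g\rangle=q(0)$ for all polynomials $q$;*

(ii) *$B$ is normal, and there is a complex measure $\nu\ll E_B$ with $\int q\,d\nu=q(0)$ for all polynomials $q$.*

*Proof.* (i) If $r_n(B)g\to B^{-1}g$ for polynomials $r_n$, then $q_n=1-zr_n$ satisfies $q_n(B)g\to0$ and $q_n(0)=1$, which is impossible.

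(ii) Take $x$ of maximal spectral type and write $d\nu=\overline{h_1}h_2\,d\mu_x$ with $h_1,h_2\in L^2(\mu_x)$. Apply (i) to $y=h_1(B)x$ and $g=h_2(B)x$. ∎

### 2.2. The stability criterion

We say that $A$ is *$\mathfrak S_p$-stable* if $A+F$ is Krylov-solvable for every $F\in\mathfrak S_p$ such that $A+F$ is invertible.

**Theorem 2.4.** *For an invertible normal operator $A$ the following are equivalent:*

(i) *$A$ is $\mathfrak S_1$-stable;*

(ii) *for some $\varepsilon>0$, every invertible normal operator $B$ with $\|B-A\|_1<\varepsilon$ is Krylov-solvable;*

(iii) *every enclosure for $A$ has a window.*

**Proposition 2.5.** *Let $1<p<\infty$. An invertible normal operator is $\mathfrak S_p$-stable if and only if it is of class $\mathscr K$.*

The implication (i)⇒(ii) is obvious. We prove (iii)⇒(i) in Sect. 3, and the remaining assertions in Sect. 4.

## 3. Persistence of Krylov solvability

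### 3.1. Cauchy transforms and capacity

Let $\nu$ be a Borel measure on $\mathbb C$ with values in a separable Hilbert space $\mathcal E$. Let $|\nu|$ be its variation, and assume $\|\nu\|:=|\nu|(\mathbb C)<\infty$. Set
$$\mathcal C_\varepsilon\nu(z)=\int_{|\lambda-z|>\varepsilon}\frac{d\nu(\lambda)}{\lambda-z},\qquad \mathcal C_*\nu(z)=\sup_{\varepsilon>0}\|\mathcal C_\varepsilon\nu(z)\|.$$
The supremum may be taken over rational $\varepsilon$, so $\mathcal C_*\nu$ is Borel. Off the support of $\nu$, we write $\mathcal C\nu$ for the untruncated integral.

Call a finite positive measure $\eta$ *admissible* if $\eta\{\mathcal C_*\nu>t\}\le\|\nu\|/t$ for all scalar measures $\nu$ and all $t>0$. For a Borel set $S$ define
$$\operatorname{cap}S=\sup\{\eta(S):\eta\text{ admissible}\}.$$
This set function is monotone and subadditive. Taking for $\nu$ a point mass just outside $S$ gives
$$\operatorname{cap}S\le3\operatorname{diam}S. \tag{3.1}$$
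By (A1) in the Appendix, there is an absolute constant $c_0>0$ such that
$$\operatorname{cap}S\ge c_0\operatorname{diam}S\quad\text{for compact connected }S. \tag{3.2}$$
Also by (A1), a compact subset of a Lipschitz graph has positive capacity if it has positive length.

**Lemma 3.1.** *For $\mathcal E$-valued $\nu$ and $t>0$, one has $\operatorname{cap}\{\mathcal C_*\nu>t\}\le e\|\nu\|/t$.*

*Proof.* We use Marcinkiewicz–Zygmund randomisation. Fix an admissible $\eta$ and suppose first that $\dim\mathcal E<\infty$. Let $\xi$ be a standard complex Gaussian vector in $\mathcal E$, and put $\nu_\xi=\langle\xi,\nu(\cdot)\rangle$. Then $\mathbb E\|\nu_\xi\|\le\|\nu\|$.

If $\|x\|>t$, then $|\langle\xi,x\rangle|>t$ with probability at least $1/e$. Hence, by Fubini's theorem,
$$e^{-1}\eta\{\mathcal C_*\nu>t\}\le\mathbb E\,\eta\{\mathcal C_*\nu_\xi>t\}\le\|\nu\|/t .$$
In general, apply this to $P_n\nu$, where the $P_n$ are finite-rank orthogonal projections increasing to the identity, and use $\mathcal C_*(P_n\nu)\uparrow\mathcal C_*\nu$. ∎

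### 3.2. Unique continuation through windows

**Proposition 3.2.** *Let $A$ be normal and invertible, and suppose that every enclosure has a window. Let $\nu$ be an $\mathcal E$-valued measure of finite variation with $|\nu|\ll E_A$. Let $\Phi:\mathcal E\to\mathbb C$ be holomorphic and Lipschitz on bounded sets. If*
$$D(z)=\Phi(\mathcal C\nu(z)),\qquad z\notin\sigma(A),$$
*vanishes for all large $|z|$, then $D(0)=0$.*

*Proof.* The function $D$ is holomorphic and vanishes on $U_\infty$. Suppose that $D(0)\neq0$. We construct an enclosure and show that it cannot have a window.

*Step 1: the set reached from infinity.* Define a Borel function on the whole plane by
$$d(z)=\liminf_{n\to\infty}|\Phi(\mathcal C_{1/n}\nu(z))|\in[0,\infty].$$
It equals $|D|$ off $\sigma(A)$. Let $z_*=\|A\|+1$. Call a path $\beta$ ending at $z_*$ *$t$-good* if
$$\operatorname{cap}(\beta\cap\{d>t\})<t.$$
Let $Z$ be the set of points from which a $t$-good path starts for every $t>0$. Clearly $U_\infty\subset Z$.

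A final portion of a $t$-good path is $t$-good. By (3.1), prefixing a segment of length $\ell$ to a $t$-good path gives a $(t+3\ell)$-good path. In particular, $Z$ is closed.

Moreover, $Z\cup\{\infty\}$ is connected. Given $z\in Z$, take $1/n$-good paths from $z$. A subsequence converges in the Hausdorff metric of the sphere to a continuum containing $z$ and $z_*$. By the preceding paragraph, every finite point of this continuum belongs to $Z$.

We also have
$$\operatorname{cap}\big(\Delta(z,r)\cap\{d\le t\}\big)\ge c_0r\qquad(z\in Z,\ \ 0<r<|z-z_*|,\ \ t>0). \tag{3.3}$$
To see this, follow a $t'$-good path from $z$, with $t'<t$, until it first meets $\partial\Delta(z,r)$. This portion has capacity at least $c_0r$ by (3.2). Its part in $\{d>t\}$ has capacity less than $t'$. Now let $t'\to0$.

*Step 2: the enclosure.* Let $U$ be a component of the resolvent set.

(a) *If $D\not\equiv0$ on $U$, then $U\cap Z=\emptyset$.* Given $z\in U$, choose a small disc $\Delta(z,r)\subset U$ containing no zero of $D$ except possibly $z$. As $t\to0$, the capacity of $\Delta(z,r)\cap\{d\le t\}$ tends to zero by (3.1). Thus (3.3) fails at $z$.

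(b) *If $D\equiv0$ on $U$ and $\overline U$ meets $Z$, then $U\subset Z$.* From any point of $U$, travel inside $U$, where $d=0$, until arbitrarily close to a point of $\overline U\cap Z$. Continue with a short segment and a good path.

Consequently $0\notin Z$, and each $U$ is either contained in $Z$ or disjoint from it. Hence $\partial Z\subset\sigma(A)$.

Let $\Omega$ be the component of $\mathbb C\setminus Z$ containing $0$. It is bounded, and it is simply connected because $Z\cup\{\infty\}$ is a continuum. Since $\partial\Omega\subset\partial Z$, it is an enclosure, and $\partial\Omega\subset Z$.

*Step 3: boundary values at a window.* By hypothesis, $\Omega$ has a window. Apply Lemma 2.2 to it, with $O=\Omega\setminus\sigma(A)$, to obtain $G$ and $W_0$. For $\Lambda$-almost every $\zeta\in W_0$,
$$|\nu|(\Delta(\zeta,r))=o(r)\quad(r\to0),\qquad\mathcal C_*\nu(\zeta)<\infty. \tag{3.4}$$
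The first property follows from $|\nu|(W_0)=0$ and (A2). The second holds off a set of zero capacity by Lemma 3.1, and such a subset of $W_0$ has zero length.

Fix such a $\zeta$. Put $b_r=\mathcal C_{3r}\nu(\zeta)$ and $\nu_r=\nu|_{\Delta(\zeta,3r)}$. The vectors $b_r$ are bounded, and $\|\nu_r\|=o(r)$. For $z\in\Delta(\zeta,r)$ and $\varepsilon<r$,
$$\|\mathcal C_\varepsilon\nu(z)-b_r\|\le\mathcal C_*\nu_r(z)+\theta(r), \tag{3.5}$$
where, by (3.4),
$$\theta(r):=\frac{3r}{2}\int_{|\lambda-\zeta|>3r}\frac{d|\nu|(\lambda)}{|\lambda-\zeta|^2}\le3r\int_{3r}^\infty\frac{|\nu|(\Delta(\zeta,s))}{s^3}\,ds\xrightarrow{r\to0}0 .$$

Let $L$ be a Lipschitz constant for $\Phi$ on the ball of radius $\mathcal C_*\nu(\zeta)+2$, and fix $0<t<1$. For all small $r$ we have $\theta(r)<t$ and, by Lemma 3.1,
$$\operatorname{cap}\{\mathcal C_*\nu_r>t\}\le e\|\nu_r\|/t<c_0r.$$
Since $\zeta\in Z$, (3.3) then provides a point $z\in\Delta(\zeta,r)$ with both $d(z)\le t$ and $\mathcal C_*\nu_r(z)\le t$. Using (3.5) at this point, we get $|\Phi(b_r)|\le(1+2L)t$. Therefore $\Phi(b_r)\to0$ as $r\to0$.

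Now let $z\to\zeta$ non-tangentially in $G$. Thus $\operatorname{dist}(z,\partial G)\ge\kappa r$, where $r=|z-\zeta|$ and $\kappa>0$ is fixed. Since $G$ does not meet $\sigma(A)$,
$$\mathcal C_*\nu_r(z)\le\|\nu_r\|/(\kappa r)\to0.$$
By (3.5), $\|\mathcal C\nu(z)-b_r\|\to0$, and so $D(z)\to0$.

We have shown that $D$ has non-tangential limit zero on a subset of $\partial G$ of positive length. By (A3), $D$ vanishes on $G$, hence on the component $U$ of the resolvent set containing $G$. As $W_0\subset\overline U\cap Z$, (b) gives $U\subset Z$. This contradicts $G\subset\Omega$. ∎

### 3.3. Proof of Theorem 2.4, (iii)⇒(i)

Let $B=A+F$ be invertible, with $F=XY$ and $X,Y\in\mathfrak S_2$. Let $g\in\mathcal H$ and $y\perp\mathcal K(B,g)$. We must show that $\langle y,B^{-1}g\rangle=0$.

Define Hilbert–Schmidt operators $\widehat X:\mathcal H\oplus\mathbb C\to\mathcal H$ and $\widehat Y:\mathcal H\to\mathcal H\oplus\mathbb C$ by
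$$\widehat X(w,t)=Xw+tg,\qquad\widehat Yx=(Yx,\langle y,x\rangle).$$
Then $\nu(S)=\widehat YE_A(S)\widehat X$ is a measure with values in $\mathcal E=\mathfrak S_2(\mathcal H\oplus\mathbb C)$. For any Borel partition $(S_i)$,
$$\sum_i\|\nu(S_i)\|_2\le\sum_i\|\widehat YE_A(S_i)\|_2\,\|E_A(S_i)\widehat X\|_2\le\|\widehat Y\|_2\|\widehat X\|_2 .$$
Thus $\nu$ has finite variation, $|\nu|\ll E_A$, and $\mathcal C\nu(z)=\widehat Y(A-z)^{-1}\widehat X$.

Let $P$ be the projection onto $0\oplus\mathbb C$, and put $\Phi(T)=\det_2(1-P+T)$. By (A4), $\Phi$ satisfies the hypotheses of Proposition 3.2. Moreover, $D(z)=0$ exactly when $1-P+\mathcal C\nu(z)$ has a non-trivial kernel.

A pair $(w,t)$ belongs to this kernel if and only if the vector $x=(A-z)^{-1}(Xw+tg)$ satisfies $w=-Yx$ and $\langle y,x\rangle=0$. So the kernel consists of the pairs $(-Yx,t)$ with
$$(B-z)x=tg,\qquad\langle y,x\rangle=0.$$
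For $z\notin\sigma(A)\cup\sigma(B)$ it follows that
$$D(z)=0\iff\langle y,(B-z)^{-1}g\rangle=0 .$$
The right-hand condition holds for large $|z|$, by the Neumann series. By Proposition 3.2 it holds at $z=0$. ∎

## 4. Loss of Krylov solvability

### 4.1. Two preparatory lemmas

The first lemma is an elementary instance of Voiculescu's absorption principle [21].

**Lemma 4.1.** *Let $A$ be normal and $1\le p<\infty$. Let $(z_j)$ be a finite or infinite sequence with $\sum_j\operatorname{dist}(z_j,\sigma_{\rm ess}(A))^p<\varepsilon^p$. Then some operator $B$ with $\|B-A\|_p<\varepsilon$ is unitarily equivalent to $A\oplus\operatorname{diag}(z_j)$.*

*Proof.* Let $\lambda_j\in\sigma_{\rm ess}(A)$ be nearest to $z_j$. Given $\delta>0$, choose inductively an orthonormal family $(e_{jk})_{j,k\ge1}$ with
$$\|(A-\lambda_j)e_{jk}\|=\|(A-\lambda_j)^*e_{jk}\|\le\delta\,2^{-j-k}.$$
Let $Q$ project onto the orthogonal complement of this family, and put
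$$A'=QAQ+\sum_{j,k}\lambda_j|e_{jk}\rangle\langle e_{jk}|.$$
Then $\|A-A'\|_1\le2\delta$. Each $\lambda_j$ is repeated infinitely often in the sum, so there is a unitary $V$ with $V(A'\oplus\operatorname{diag}(\lambda_j))V^*=A'$. The operator $B=V(A\oplus\operatorname{diag}(z_j))V^*$ satisfies
$$\|B-A\|_p\le4\delta+\Big(\sum_j|z_j-\lambda_j|^p\Big)^{1/p},$$
which is less than $\varepsilon$ for small $\delta$. ∎

The second is a variant of the theorem of Brown, Shields and Zeller [4].

**Lemma 4.2.** *Let $(a_j)\subset\mathbb D$, and let $S\subset\mathbb T$ be the set of points that are not non-tangential limit points of $(a_j)$. There are $c\in\ell^1$ and $k\in L^1(S)$ such that*
$$h(0)=\sum_jc_jh(a_j)+\int_Shk\,dm\qquad\text{for all }h\in H^\infty(\mathbb D).$$

*Proof.* Let $P_a$ be the Poisson kernel at $a$. Consider the map $(c,k)\mapsto[\sum_jc_jP_{a_j}+k]$ from $\ell^1\oplus_1L^1(S)$ to $L^1/H_0^1$. Its adjoint sends $h\in H^\infty$ to $((h(a_j))_j,h|_S)$, and is isometric by Fatou's theorem. Hence the map is onto. Take a preimage of $[1]$. ∎

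### 4.2. Enclosures without windows

Given an enclosure $\Omega$, let $\varphi:\mathbb D\to\Omega$ be a Riemann map with $\varphi(0)=0$. Its boundary values carry $m$ to the harmonic measure $\omega$ of $\Omega$ at $0$. For $p\ge1$ put
$$S_p=\Big\{\xi\in\mathbb T:\ \liminf_{s\uparrow1}\,(1-s)^{p-1}|\varphi'(s\xi)|^p=0\Big\}.$$

If $\varphi'$ tends to zero along a non-tangential sequence at $\xi$, then $\xi\in S_1$ by Koebe's distortion theorem. Plessner's theorem (A3) therefore gives:

$(*)$ *At almost every $\xi\notin S_1$, the derivative $\varphi'$ has a finite non-zero non-tangential limit.*

At such a point $\varphi$ preserves angles, so the image of every truncated Stolz angle contains a triangle with vertex $\varphi(\xi)$. It also follows from $(*)$ that $m(S_p)=1$ for $p>1$.

For $\frac12\le|a|<1$, let $I(a)$ be the closed arc with centre $a/|a|$ and length $2(1-|a|)$. If $\xi\in I(a)$, then $|\xi-a|\le2(1-|a|)$.

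**Proposition 4.3.** *Let $A$ be normal and invertible, with an enclosure $\Omega$. Suppose that $1<p<\infty$, or that $p=1$ and $\Omega$ has no window. For every $\varepsilon>0$ there is an invertible normal $B$ with $\|B-A\|_p<\varepsilon$ that is not Krylov-solvable.*

*Proof.* We may assume $\varepsilon<\|A^{-1}\|^{-1}$, so that invertibility is automatic.

Fix $\delta>0$. For each $n\ge1$, the arcs $I(a)$ with
$$1-|a|<2^{-n},\qquad(1-|a|)^{p-1}|\varphi'(a)|^p<\delta\,2^{-n}$$
form a Vitali cover of $S_p$. Select a disjoint subfamily covering almost all of $S_p$. For this subfamily, $\sum(1-|a|)\le\pi$.

Let $J$ consist of all the selected points $a$, for all $n$. Almost every point of $S_p$ is a non-tangential limit point of $J$. The set $\partial\Omega$ is a non-degenerate continuum, so it lies in $\sigma_{\rm ess}(A)$. By (A5),
$$\sum_{a\in J}\operatorname{dist}(\varphi(a),\sigma_{\rm ess}(A))^p\le2^p\pi\delta . \tag{4.1}$$

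Let $(a_j)$ enumerate $J$ together with a countable dense subset of $\varphi^{-1}(\sigma(A)\cap\Omega)$. Take $S$, $c$, $k$ from Lemma 4.2, and define
$$\nu=\sum_jc_j\,\delta_{\varphi(a_j)}+\nu_0,\qquad\nu_0=\varphi_*(k\,m|_S).$$
Applying that lemma to $h=q\circ\varphi$ gives $\int q\,d\nu=q(0)$ for all polynomials $q$.

We claim that $\nu_0\ll E_A$. For $p>1$ we have $m(S)=0$, and there is nothing to prove.

For $p=1$, almost every $\xi\in S$ lies outside $S_1$, so $(*)$ applies. Some open truncated Stolz angle at $\xi$ contains no $a_j$. By density, its image does not meet $\sigma(A)$. Hence $\nu_0$ is carried by
$$X=\partial\Omega\cap\operatorname{cone}(\Omega\setminus\sigma(A)).$$
If $E_A(N)=0$, then $\Lambda(N\cap X)=0$, because there is no window. By (A6), $\omega(N\cap X)=0$. Since $\nu_0\ll\omega$, the claim follows.

Each $\varphi(a_j)$ with $a_j\notin J$ is an eigenvalue of $A$ or belongs to $\sigma_{\rm ess}(A)$. By (4.1), for small $\delta$ we may apply Lemma 4.1 to those $\varphi(a_j)$ that are not eigenvalues of $A$. The resulting operator $B$ is normal, and $\nu\ll E_B$. Lemma 2.3(ii) concludes the proof. ∎

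This proves (ii)⇒(iii) and completes Theorem 2.4. It also proves the "only if" part of Proposition 2.5.

For the "if" part, let $A$ be of class $\mathscr K$ and let $F$ be compact. By the analytic Fredholm theorem, $\sigma(A+F)$ is discrete in $U_\infty$. Hence $A+F$, if invertible, is again of class $\mathscr K$, and is Krylov-solvable by [8, Sect. 3.5].

## 5. Special classes: spectrum on a Jordan curve

In this section $\Gamma$ is a Jordan curve whose interior $\Omega$ contains the origin. If $\sigma(A)\subset\Gamma$, then $\Omega$ is the only possible enclosure. We keep the notation $\varphi$, $\omega$, $S_1$, $I(a)$.

### 5.1. Rectifiable curves and unitary operators

**Corollary 5.1.** *Let $\Gamma$ be rectifiable, and let $A$ be normal with $\sigma(A)\subset\Gamma$. The following are equivalent:*

(i) *$A$ is Krylov-solvable;*

(ii) *$A$ is $\mathfrak S_1$-stable;*

(iii) *$E_A(W)=0$ for some Borel set $W\subset\Gamma$ of positive length.*

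*Proof.* By (A6), $\Lambda$-almost every point of $\Gamma$ is in $\operatorname{cone}(\Omega)$. So (iii)⇒(ii) follows from Theorem 2.4, and (ii)⇒(i) is trivial. If (iii) fails, then $\omega\ll\Lambda|_\Gamma\ll E_A$, and (i) fails by Lemma 2.3(ii). ∎

In particular, let $A$ be unitary with no absolutely continuous spectrum. Then every invertible trace-class perturbation of $A$, however large, has trivial Krylov intersection for every datum.

### 5.2. Rank-one perturbations on the snowflake

Recall that $\Gamma$ is a *quasicircle* when $\varphi$ extends to a quasiconformal homeomorphism of $\mathbb C$ [14, Ch. 5]. In that case there is a constant $M$ such that
$$|w-a|\le|\zeta-a|\quad\Longrightarrow\quad|\varphi(w)-\varphi(a)|\le M|\varphi(\zeta)-\varphi(a)|. \tag{5.1}$$
The von Koch snowflake is a quasicircle. By Example 2.1(iii), the next theorem applies to it.

**Theorem 5.2.** *Let $\Gamma$ be a quasicircle around the origin with $\Lambda(\operatorname{cone}(\Omega))=0$. Let $A$ be diagonal in an orthonormal basis, with $\sigma(A)=\Gamma$. Then $A$ is Krylov-solvable. However, there are rank-one operators $F$ of arbitrarily small norm such that $A+F$ is invertible and not Krylov-solvable.*

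*Proof.* For $\lambda=\varphi(\xi)\in\Gamma$, the function $h=(1+\bar\xi\varphi^{-1})/2$ peaks at $\lambda$. By Mergelyan's theorem it is a uniform limit of polynomials on $\overline\Omega$. Hence
$$E_A(\{\lambda\})g=\lim_n h(A)^ng\in\overline{\mathcal K(A,g)}.$$
The same then holds for $A^{-1}g=\sum_\lambda\lambda^{-1}E_A(\{\lambda\})g$. So $A$ is Krylov-solvable.

We now construct $F$. By (A6) and $(*)$, we have $m(S_1)=1$.

*Step 1: kernels at record points.* Call $a=s\xi$, with $\xi\in\mathbb T$ and $\frac12\le s<1$, a *record point* if $|\varphi'(a)|\le|\varphi'(s'\xi)|$ for all $0\le s'\le s$. Each $\xi\in S_1$ is the limit of record points on its radius along which $\varphi'\to0$.

Let $a=s\xi$ be a record point and let $\zeta\in\mathbb T$. Put $t=|\zeta-a|\in[1-s,2]$ and $a'=\max(1-t,0)\,\xi$. Both $\xi$ and $a'$ lie within distance $t$ of $a$. Also $|a'|\le s$ and $1-|a'|\ge t/2$. By (5.1) and (A5),
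$$2M|\varphi(\zeta)-\varphi(a)|\ge|\varphi(\xi)-\varphi(a')|\ge\frac t8|\varphi'(a')|\ge\frac{|\zeta-a|}8|\varphi'(a)| .$$
Therefore the functions
$$\kappa_a(\lambda)=\frac{\tau_a}{\lambda-\varphi(a)},\qquad\tau_a=|\varphi'(a)|\sqrt{1-|a|^2},$$
satisfy $\|\kappa_a\|_{L^2(\omega)}\le16M$.

Moreover, $\kappa_a\circ\varphi$ is the sum of an $H^\infty$ function and a unimodular multiple of $\sqrt{1-|a|^2}/(\zeta-a)$. The latter is orthogonal to $H^2$. Hence, for finitely many record points with disjoint arcs $I(a)$, (A7) gives
$$\Big\|\sum_a\alpha_a\kappa_a\Big\|_{L^2(\omega)}\ge3b\|\alpha\|_{\ell^2},$$
where $b>0$ is an absolute constant.

*Step 2: an inductive construction.* Put $R_a=(A^*-\overline{\varphi(a)})^{-1}$ and fix $0<\delta<b$. We construct numbers $\varepsilon_n>0$, disjoint finite sets $J_n$ of record points, and vectors $v_n$ of norm $\varepsilon_n$. Each $v_n$ will be a finite combination of eigenvectors of $A$. We write
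$$t_a=\tau_a/\varepsilon_n\quad(a\in J_n),\qquad v_{<n}=\sum_{l<n}v_l .$$

At stage $n\ge1$, first choose $\varepsilon_n<\delta2^{-n}$ so small that
$$\varepsilon_n^2\sum_{l<n}\sum_{a\in J_l}t_a^2\|R_a\|^2\le\delta^24^{-n}. \tag{5.2}$$

The spectral measure of $v_{<n}$ has finite support $Q_n\subset\Gamma$. Thus $\|R_av_{<n}\|$ stays bounded as $a\to\xi$, unless $\varphi(\xi)\in Q_n$. Consider the record points, not used earlier, for which
$$1-|a|<2^{-n},\qquad2\pi|\varphi'(a)|^2\big(1+\|R_av_{<n}\|^2\big)\le\varepsilon_n^2\delta^24^{-n}.$$
Their arcs form a Vitali cover of almost all of $\mathbb T$. Choose a finite set $J_n$ of them whose arcs are disjoint and cover $\mathbb T$ up to measure $2^{-n}$. Since $\sum_{a\in J_n}(1-|a|^2)\le2\pi$,
$$\sum_{a\in J_n}t_a^2\big(1+\|R_av_{<n}\|^2\big)\le\delta^24^{-n}. \tag{5.3}$$

The eigenvalues outside $Q_n$ are dense in $\Gamma$. So $\omega$ is a weak-star limit of measures $\mu_w$, where $w$ is a unit vector made of finitely many eigenvectors with eigenvalues outside $Q_n$. The Gram matrix of $(\tau_aR_aw)_{a\in J_n}$ has entries $\int\kappa_a\overline{\kappa_{a'}}\,d\mu_w$. By Step 1, we can choose $w$ so that the vectors $x_a=\tau_aR_aw$, $a\in J_n$, satisfy
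$$\|x_a\|\le17M,\qquad\Big\|\sum_a\alpha_ax_a\Big\|\ge2b\|\alpha\|_{\ell^2}. \tag{5.4}$$
Set $v_n=\varepsilon_nw$, so that $x_a=t_aR_av_n$. This completes stage $n$.

*Step 3: the perturbation.* Let $J=\bigcup_nJ_n$ and $v=\sum_nv_n$, and put $k_a=t_aR_av$ for $a\in J$. The $v_n$ lie in mutually orthogonal spectral subspaces. Hence (5.4) holds for all finitely supported $\alpha$ on $J$. For the same reason, (5.2) and (5.3) give
$$\|v\|\le\delta,\qquad\sum_{a\in J}t_a^2\le\delta^2,\qquad\sum_{a\in J}\|k_a-x_a\|^2\le\tfrac23\delta^2<b^2 .$$

It follows that the $k_a$ are bounded and that $\|\sum_a\alpha_ak_a\|\ge b\|\alpha\|_{\ell^2}$. By the Riesz representation theorem, for each $\beta\in\ell^2(J)$ there is $x\in\mathcal H$ with
$$\langle k_a,x\rangle=\beta_a\quad(a\in J),\qquad\|x\|\le\|\beta\|_{\ell^2}/b. \tag{5.5}$$

Use (5.5) to choose $u$ with $\langle k_a,u\rangle=-t_a$. Put $F=|u\rangle\langle v|$ and $B=A+F$. Then $\|F\|\le\delta^2/b$, so $B$ is invertible for small $\delta$. Furthermore,
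$$B^*k_a=\overline{\varphi(a)}\,k_a+t_av+\langle u,k_a\rangle v=\overline{\varphi(a)}\,k_a .$$

*Step 4: the datum.* By the Borel–Cantelli lemma, almost every point of $\mathbb T$ is a non-tangential limit point of $J$. Lemma 4.2 gives $c\in\ell^1(J)$ with $\sum_ac_aq(\varphi(a))=q(0)$ for all polynomials $q$.

Since $\sum_a|c_a|\,\|k_a\|^2<\infty$, the series
$$y=\sum_as_a|c_a|^{1/2}k_a$$
converges, in a fixed enumeration of $J$, for almost every choice of independent signs $s_a=\pm1$. Fix such a choice. By (5.5) there is $g$ with $\langle k_a,g\rangle=s_ac_a|c_a|^{-1/2}$, read as $0$ when $c_a=0$. Then
$$\langle y,q(B)g\rangle=\sum_as_a|c_a|^{1/2}q(\varphi(a))\langle k_a,g\rangle=\sum_ac_aq(\varphi(a))=q(0).$$
By Lemma 2.3(i), $B$ is not Krylov-solvable. ∎

**Remark 5.3.** We do not know whether rank-one perturbations detect every failure of $\mathfrak S_1$-stability. The proof above uses both the quasicircle and the dense set of eigenvalues.

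## Appendix. Some classical results

**(A1)** (Tolsa [20]; Nazarov–Treil–Volberg [13].) Let $\gamma$ denote analytic capacity. There is an absolute $c>0$ such that every compact $S\subset\mathbb C$ carries a positive measure $\eta$ with $\eta(S)\ge c\gamma(S)$ and
$$\eta\{\mathcal C_*\nu>t\}\le\|\nu\|/t$$
for all complex measures $\nu$ and all $t>0$. Tolsa's theorem supplies a measure of linear growth with $L^2$-bounded Cauchy transform, and the weak-type estimate then follows; see Chapters 2, 4 and 6 of the book in [20].

Moreover, $\gamma(S)\ge\frac14\operatorname{diam}S$ if $S$ is connected. By Calderón's theorem, $\gamma(S)>0$ if $S$ has positive length and lies on a Lipschitz graph.

**(A2)** (Density theorem [12, Thm. 6.9].) If $\mu$ is a finite positive measure and $\mu(W)=0$, then $\mu(\Delta(\zeta,r))=o(r)$ for $\Lambda$-almost every $\zeta\in W$.

**(A3)** (Plessner; Luzin–Privalov [14, Ch. 6].) At almost every point of $\mathbb T$, a holomorphic function on $\mathbb D$ either has a finite non-tangential limit or maps every truncated Stolz angle onto a dense subset of $\mathbb C$. A holomorphic function on a rectifiable Jordan domain vanishes identically if it has non-tangential limit zero on a set of positive length.

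**(A4)** ([18, Ch. 9].) The regularised determinant $T\mapsto\det_2(1+T)$ is holomorphic on $\mathfrak S_2$ and Lipschitz on bounded sets. It vanishes exactly when $1+T$ is not injective.

**(A5)** (Koebe [14, Ch. 1].) For a Riemann map $\varphi:\mathbb D\to\Omega$,
$$\tfrac14(1-|a|^2)|\varphi'(a)|\le\operatorname{dist}(\varphi(a),\partial\Omega)\le(1-|a|^2)|\varphi'(a)|.$$

**(A6)** (McMillan; F. and M. Riesz [11, Ch. VI].) For a bounded simply connected domain $\Omega$, harmonic measure and length have the same null sets within $\operatorname{cone}(\Omega)$. If $\partial\Omega$ is a rectifiable Jordan curve, then $\partial\Omega\setminus\operatorname{cone}(\Omega)$ is null for both.

**(A7)** (Carleson; Shapiro–Shields [10, Ch. VII], [17].) There is an absolute $b>0$ such that, for finitely many points $a$ with disjoint arcs $I(a)$,
$$\Big\|\sum_a\alpha_a\frac{\sqrt{1-|a|^2}}{\zeta-a}\Big\|_{L^2(m)}\ge3b\|\alpha\|_{\ell^2}.$$
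Indeed, such points are hyperbolically separated and $\sum_a(1-|a|)\delta_a$ is a Carleson measure, both with absolute constants.
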